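# Newton-step bounds polynomial in log log(1/ε) for convex programs compatible with the logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Den Hertog, Jarre, Roos and Terlaky showed that one inequality on third derivatives makes the logarithmic barriers of geometric, entropy and $l_p$-programming self-concordant. The resulting iteration bounds are linear in $\log(1/\epsilon)$. We show that the same inequality permits an exponentially better dependence on the accuracy. For a feasible program whose functions satisfy it, with feasible set and data bounded by $R$, an $\epsilon$-feasible and $\epsilon$-optimal point can be found with a number of Newton steps polynomial in the size of the program, the constant in the inequality and $\log\log(R/\epsilon)$. No constraint qualification or nondegeneracy is assumed. The bound does not count a combinatorial choice of starting points, for which we give no polynomial-time algorithm. For strictly convex extended entropy programs with an integer matrix of bounded subdeterminants, a second method has total arithmetic cost polynomial in the dimension and linear in $\log\log(R/\epsilon)$. For deterministic methods this last dependence is optimal.

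*Keywords:* Interior-point method; Self-concordance; Quadratic convergence; Geometric programming; Extended entropy programming; $l_p$-programming

## 1. Introduction

The standard guarantee for a barrier method charges a fixed number of Newton steps for each digit of accuracy. It follows from the self-concordance theory of Nesterov and Nemirovsky [11]. In [5] this theory was applied to several structured classes by checking a single sufficient condition. We show that this condition implies much more than the standard guarantee.

The problems considered have the form

$$
(\mathcal{CP})\qquad \min\{f_0(x):\ f_j(x)\le 0,\ j=1,\dots,m,\quad x\ge0\},
$$

with $x\in\mathbb R^n$. A linear equation is written as two inequalities. Each $f_j$ is convex and $C^3$ on the open orthant, and is extended to the boundary by lower semicontinuity. The condition of [5], a case of compatibility in the sense of [11], is

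$$
|\nabla^3f_j(x)[h,h,h]|\le\beta\,h^T\nabla^2f_j(x)h\,\Big(\sum_i h_i^2/x_i^2\Big)^{1/2}
\qquad(x>0,\ h\in\mathbb R^n). \tag{1}
$$

Let $N=n+m$ and let $e$ be the all-one vector. The size of the data is measured as follows.

**Assumption A.** A number $R\ge N$ is given. One of the constraints is $e^Tx\le R$. The program is feasible, with optimal value $f^*\le R$. For all $j$, the numbers $|f_j(e)|$, $\|\nabla f_j(e)\|$ and $\|\nabla^2f_j(e)\|$ are at most $R$.

By a *Newton step* we mean one evaluation of the $f_j$ and their first two derivatives, followed by the solution of one linear system of order $N$. Trial steps are counted.

**Theorem 1.** *Suppose that $f_0,\dots,f_m$ satisfy (1) and Assumption A. Let $0<\epsilon\le\frac12$, $\kappa=\beta+3$ and $\ell=\ln(\kappa N\ln(R/\epsilon))$. A deterministic method finds $x>0$ with*

$$f_0(x)\le f^*+\epsilon,\qquad f_j(x)\le\epsilon\quad(j=1,\dots,m)$$

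*in $O(N^3\ell^3+\kappa^4N^8\ell^2)$ Newton steps.*

The method restarts $O(N^2\ell)$ times. Each starting point is chosen by an integer computation that sees only the earlier starting points and one index from each earlier run. We do not know how to do this computation in polynomial time. All other arithmetic is polynomial in $N$, $\beta$ and $\ell$. For separable objectives over matrices with small subdeterminants, Theorem 2 below bounds the whole cost.

The bounds in [5], and their refinements in [6], are linear in $\log(1/\epsilon)$. They depend less strongly on $N$, so Theorem 1 improves on them when the accuracy is very high or the data are very badly scaled. For general convex functions a factor $\log(1/\epsilon)$ is unavoidable [10]. Local quadratic convergence is known for entropy programs [12], and global doubly logarithmic bounds are known for univariate root finding [13, 17]. For linear and separable quadratic programs there are bounds that depend only on the constraint matrix [4, 14, 15, 16]. We know of no earlier global bound like Theorem 1 for the class (1) or for constrained geometric programming.

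The proof separates two tasks. Given the order of magnitude of every variable and multiplier, greedy path-following finds the remaining digits at a quadratic rate. If the magnitudes are wrong, the path yields an inequality that excludes a fixed fraction of the possible magnitudes. Such inequalities are familiar from Chubanov's rescaling method [3]. The elimination by counting adapts an idea used by Chen, Li and Yannakakis [2] for contraction maps.

Section 2 collects general properties of the Newton systems. Sections 3 and 4 treat the two tasks and prove Theorem 1. Sections 5 and 6 deal with the structured classes, and Section 7 with other smoothness conditions and a lower bound.

## 2. Some general properties of the primal-dual equations

Put $\mu=(\epsilon/10R)^2$. For $w=(x,z)>0$ in $\mathbb R^N$, define

$$
\mathcal L(x,z)=f_0(x)+\sum_{j\ge1}z_jf_j(x),\qquad
F_0(w)=(\nabla_x\mathcal L,\,-f_1(x),\dots,-f_m(x)),
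$$

$$F(w)=F_0(w)+\mu(w-w^{-1}).$$

Inverses and quotients of vectors are taken componentwise. The map $F_0$ is monotone and $F$ is strictly monotone. Let

$$L=\lceil\log_2(2+(2NR/\mu)^2)\rceil=O(\ln(R/\epsilon)).$$

**Lemma 1.**

(a) *$F$ has a unique zero $w^*$, and $2^{-L}\le w_i^*\le2^L$ for all $i$.*

(b) *If $\|F(x,z)\|\le\mu$, then $f_0(x)\le f^*+\epsilon/2$ and $f_j(x)\le\epsilon/2$ for $j\ge1$.*

(c) *On $[2^{-2L},2^{2L}]^n$ the $f_j$ and their gradients are bounded by $2^{O(\kappa NL)}$.*

**Proof.** (a) By Brouwer's theorem the variational inequality for $F$ on the box $[2^{-2L},2^{2L}]^N$ has a solution $w$. In particular $F(w)^T(w-e)\le0$. Since $F_0$ is monotone and $\|F_0(e)\|\le2NR$,

$$\mu\sum_i(w_i-1)^2(1+1/w_i)\le2NR\,\|w-e\|.$$

This gives first $\|w-e\|\le2NR/\mu$ and then $w_i+1/w_i\le2^L$. Thus $w$ is interior to the box, and $F(w)=0$.

(b) Let $\bar x$ be optimal, $\bar w=(\bar x,0)$ and $s=\|w\|$. By convexity,

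$$
f^*\ge\mathcal L(\bar x,z)\ge f_0(x)+F_0(w)^T(\bar w-w)
\ge f_0(x)+\mu(s^2-Rs-N-R-s).
$$

As $R\ge N\ge2$, it follows that

$$f_0(x)+\tfrac12\mu s^2\le f^*+3\mu R^2. \tag{2}$$

This proves the first claim.

The last $m$ components of $F$ give $f_j(x)\le\mu(s+1)$. Applying this to the constraint $e^Tx\le R$, and using the tangent plane of $f_0$ at $e$, we get $f_0(x)\ge-3R^2-R\mu s$. Then (2) yields $\frac12\mu s^2\le4R^2+R\mu s$, whence $\mu s\le4R\sqrt\mu$. Therefore $f_j(x)\le5R\sqrt\mu=\epsilon/2$.

(c) Let $\psi(\tau)=f_j(e+\tau(x-e))$. By (1) and Gronwall's inequality,

$$\psi''(\tau)\le\psi''(0)\exp\Big(\beta\sum_i|\ln x_i|\Big),\qquad 0\le\tau\le1.$$

This bounds $|f_j|$ by $2^{O(\kappa NL)}$ on $[2^{-3L},2^{3L}]^n$. Convexity then bounds the gradient on the smaller box. □

Let $d>0$ be a guess for $w^*$. For $t>0$ put

$$
\phi(w)=\sum_i\Big(\frac{w_i}{d_i}-1-\ln\frac{w_i}{d_i}\Big),\qquad G_t(w)=tF(w)+\nabla\phi(w).
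$$

With $W=\operatorname{diag}(w)$, the Jacobian of $G_t$ is $M_t(w)=tF'(w)+W^{-2}$. We use the norms

$$|h|_w=\|W^{-1}h\|,\qquad \|h\|_{w,t}=(h^TM_t(w)h)^{1/2}\ge|h|_w,$$

and the dual norm $\|\cdot\|_{w,t}^*$. Although $M_t$ is not symmetric, the definition gives

$$\|M_t(w)^{-1}v\|_{w,t}\le\|v\|^*_{w,t}. \tag{3}$$

The Newton direction is $h=-M_t(w)^{-1}G_t(w)$, and we write $\delta(w,t)=\kappa\|h\|_{w,t}$. The map $G_t$ has at most one zero, denoted by $w(t)$.

The next lemma is of the type developed in [9] for convex-concave functions.

**Lemma 2.**

(a) *If $\rho=\kappa\|h\|_{w,t}\le\frac1{10}$, then $w+h>0$, the norms $\|\cdot\|_{w,t}$ and $\|\cdot\|_{w+h,t}$ agree within a factor $1.1$, and*

$$|u^T(M_t(w+h)-M_t(w))v|\le2\rho\|u\|_{w,t}\|v\|_{w,t}, \tag{4}$$

$$\|G_t(w+h)-G_t(w)-M_t(w)h\|_{w,t}^*\le\rho\|h\|_{w,t}. \tag{5}$$

(b) *If $\delta=\delta(w,t)\le\frac1{10}$ and $h$ is the Newton direction, then $\delta(w+h,t)\le1.1\delta^2$. Moreover, $w(t)$ exists and $\kappa\|w(t)-w-h\|_{w,t}\le2\delta^2$.*

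**Proof.** After a change of sign in its last $m$ components, $G_t$ is the gradient of a function $\Phi$. This function consists of $t\mathcal L$, terms of degree at most two, and terms $\pm(1+t\mu)\ln w_i$. Let $H=\nabla_{xx}^2\mathcal L$ and $h=(h_x,h_z)$. By (1),

$$
|\nabla^3\Phi[h,h,h]|\le(\beta+3)\,t\,h_x^THh_x\,|h|_w+2(1+t\mu)|h|_w^3\le\kappa\|h\|_{w,t}^3.
$$

A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [11, Appendix 1]. The change of sign preserves $\|\cdot\|_{w,t}$, because the symmetric part of $M_t$ is block diagonal. Hence

$$|u^TG_t''(w)[h,v]|\le\kappa\|u\|_{w,t}\|h\|_{w,t}\|v\|_{w,t}. \tag{6}$$

Positivity of $w+h$ follows from $|h|_w<1$. Along $w+\tau h$, (6) gives $\big|\frac{d}{d\tau}\|u\|^2\big|\le\kappa\|h\|\|u\|^2$ in the local norm. Integrating, first for $u=h$ and then for general $u$, shows that the norm changes by a factor at most $(1-\rho\tau/2)^{-1}$. Integrating (6) now gives (4), and integrating (4) gives (5).

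The first claim in (b) follows from (3), (5) and the comparison of norms. If $\delta_k$ is the value of $\delta$ after $k$ steps, then $\sum_{k\ge1}1.1^k\delta_k\le2\delta^2$. This proves convergence and the last claim. □

Let $\sigma_1(w,t)\le\dots\le\sigma_N(w,t)$ be the singular values of $WM_t(w)W$. They will measure our progress.

**Lemma 3.**

(a) *For $r\ge1$ we have $\sigma_i(w,rt)\ge\max\{\sigma_i(w,t),\ r(\sigma_i(w,t)-1)\}$.*

(b) *If $\kappa\|h\|_{w,t}\le\frac1{10}$, then $\sigma_i(w+h,t)\ge\frac13\sigma_i(w,t)$.*

**Proof.** (a) The matrix is $I+tB_0$, where $u^TB_0u\ge0$ for all $u$. Thus $\|(I+tB_0)u\|$ is nondecreasing in $t$, and lies between $t\|B_0u\|$ and $\|u\|+t\|B_0u\|$. The claim follows from the minimax description of singular values.

(b) Put $B=WM_t(w)W$, $B'=WM_t(w+h)W$ and $s=\sigma_i(B')$. For unit vectors $a,b$, let

$$u=(B+sI)^{-T}a,\qquad v=(B'+sI)^{-1}b.$$

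Then $u^TBu\le\|u\|-s\|u\|^2\le1/(4s)$, and likewise $v^TB'v\le1/(4s)$. By Lemma 2(a), $|u^T(B'-B)v|\le1/(10s)$. In other words,

$$\|(B+sI)^{-1}-(B'+sI)^{-1}\|\le\frac1{10s}.$$

We have $\sigma_i(B'+sI)\le2s$ and $\sigma_i(B+sI)\ge\sigma_i(B)$. Weyl's inequality for the two inverses gives

$$\frac1{2s}\le\frac1{\sigma_i(B)}+\frac1{10s},$$

so $s\ge\frac25\sigma_i(B)$. Since $|h|_w\le\frac1{30}$, replacing $W$ by $\operatorname{diag}(w+h)$ costs at most a further factor $(29/30)^2$. □

## 3. The path from a guessed scale

The path $w(t)$ starts at $d$ and heads for $w^*$. We follow it while it stays within a polynomial factor of $d$. Write

$$\mathcal B(c)=\{w:\ 1/(cN)\le w_i/d_i\le cN\ \text{ for all } i\}.$$

On $\mathcal B(32)$ we have

$$0\le\phi\le32N^2,\qquad \|W\nabla\phi(w)\|\le\Gamma:=32N^{3/2}.$$

The following lemma is the main estimate.

**Lemma 4.** *Let $t_0<\dots<t_J$, with $t_J/t_0\le T$ and $T\ge4$. Suppose that all $w(t_k)$ lie in $\mathcal B(32)$ and that*

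$$\tfrac1{100}\le\kappa\|w(t_{k+1})-w(t_k)\|_{w(t_k),t_{k+1}}\le\tfrac1{10}\qquad(0\le k<J). \tag{7}$$

*Then $J=O(\kappa^4N^6+N\ln\ln T)$.*

**Proof.** Consider one step, from $w=w(t)$ to $w'=w(rt)$. Put $D=w'-w$, $g=\nabla\phi(w)$, $M=M_{rt}(w)$ and $\alpha=\|D\|_{w,rt}$. Since $G_{rt}(w)=-(r-1)g$, (5) gives

$$(r-1)g=MD+v,\qquad \|v\|^*_{w,rt}\le\alpha/10. \tag{8}$$

Thus $(r-1)g^TD\ge0.9\alpha^2$. Using $s-\ln(1+s)\ge s^2/3$ for $|s|\le\frac1{10}$, we obtain

$$\phi(w')-\phi(w)\ge\frac{\alpha^2}{2r}+\frac{|D|_w^2}{3}. \tag{9}$$

Let $r_1=(400\kappa\Gamma)^2$. Call the step *long* if $r>72r_1$ and $|D|_w<\alpha/25$, and *short* otherwise. By (9), $\phi$ increases at every step, and by $\Omega(\kappa^{-4}N^{-3})$ at a short step. Hence there are $O(\kappa^4N^5)$ short steps.

We claim that for every long step there is an index $i$ with

$$12\le\sigma_i(w,rt)\le r^2r_1. \tag{10}$$

Let $h=(r-1)M^{-1}g$. By (3) and (8), $\|h\|_{w,rt}\ge0.9\alpha$ and $|h|_w\le0.14\alpha$. With $B=WMW$ and $u=W^{-1}h$, we also have $\|Bu\|\le r\Gamma$.

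If (10) fails for all $i$, split $u=u_-+u_+$ along the right singular vectors of $B$ with singular values below $12$ and above $r^2r_1$, respectively. Then

$$
u_-^TBu_-\le12(0.14\alpha)^2\le\frac{\alpha^2}4,\qquad
u_+^TBu_+\le\frac{\|Bu\|^2}{r^2r_1}\le\frac1{(400\kappa)^2}\le\frac{\alpha^2}{16}.
$$

The triangle inequality gives $\|h\|_{w,rt}\le\frac34\alpha$, a contradiction.

Now define

$$\omega(\sigma)=\ln\log_2\min\{T^3,\max\{2,\sigma\}\},\qquad P(t)=\sum_i\omega\big(\sigma_i(w(t),t)\big).$$

For a given index, write $\sigma=\sigma_i(w,t)$ and $\sigma'=\sigma_i(w',rt)$. Lemma 3 shows that $\sigma'\ge\sigma/3$ always, and that $\sigma'\ge r\sigma/6$ if $\sigma\ge2$. Thus a short step lowers $P$ by at most $N$, and a long step lowers no term of $P$.

In a long step, consider an index satisfying (10). If $\sigma<2$, then $\sigma'\ge4$ and its term increases by at least $\ln2$. If $\sigma\ge2$, Lemma 3(a) and (10) give $\sigma\le2rr_1\le(r/6)^2$. Then $\sigma'\ge\sigma^{3/2}$ and $\sigma^{3/2}\le T^3$, so the term increases by at least $\ln\frac32$.

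Since $0\le P\le N\ln\log_2T^3$, the bound on $J$ follows. □

The proof says that, apart from a bounded number of steps, each step makes a singular value large or raises a large one to the power $3/2$. The directions in which the problem is nearly singular never have to be identified. This is why no nondegeneracy is needed.

We turn the lemma into a procedure. Assume $2^{-L}\le d_i\le2^L$. Let $\Lambda=\lceil C_0\kappa NL\rceil$, with $C_0$ a sufficiently large absolute constant. The parameter $t$ is restricted to the grid

$$2^{-\Lambda}\theta^k,\quad k=0,1,\dots,\qquad \theta=1+\frac1{80\kappa\Gamma}.$$

The grid ends at its first value $t_{\max}\ge2^\Lambda$. Start with $w=d$ and $t=2^{-\Lambda}$. By Lemma 1(c), $\delta(w,t)\le\frac1{20}$.

1. Take Newton steps until $\delta(w,t)\le2^{-4\Lambda}$.
2. If $w_k/d_k<1/(16N)$ for some $k$, return the index $k$. If $w_i/d_i>16N$ for some $i$, return the index $0$.
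3. If $t=t_{\max}$, return the $x$-part of $w$.
4. If $\delta(w,t_{\max})\le\frac1{20}$, put $t'=t_{\max}$. Otherwise find by bisection a grid value $t'\ge t$ with $\delta(w,t')\le\frac1{20}<\delta(w,\theta t')$. Set $t=t'$ and go to step 1.

**Lemma 5.** *The procedure stops after $O(\kappa^4N^6\ell+N\ell^2)$ Newton steps. It returns either a point as required in Theorem 1, or an index $k\in\{0,\dots,N\}$ with*

$$y_k\le\tfrac14\max_{0\le i\le N}y_i,\qquad\text{where } y_0=1,\quad y_i=w_i^*/d_i\ \ (i\ge1). \tag{11}$$

**Proof.** Step 1 takes $O(\ell)$ Newton steps by Lemma 2(b). So does step 4, since the grid has $O(\kappa\Gamma\Lambda)$ points.

We check (7) for every update other than a final one to $t_{\max}$. If $h$ and $\tilde h$ are the Newton directions at $w$ for $t'$ and $\theta t'$, then

$$\tilde h=h+(\theta-1)M_{\theta t'}(w)^{-1}\big(\nabla\phi(w)+W^{-2}h\big).$$

By (3), $\delta(w,\theta t')\le3\delta(w,t')+\frac1{80}$. Hence $\frac1{80}<\delta(w,t')\le\frac1{20}$, and Lemma 2(b) gives

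$$0.012\le\kappa\|w(t')-w\|_{w,t'}\le0.055.$$

Also $\|\cdot\|_{w,t'}\le(t'/t)^{1/2}\|\cdot\|_{w,t}$, so step 1 ensures $\kappa\|w(t)-w\|_{w,t'}\le2^{-2\Lambda}$. Together with Lemma 2(a), this proves (7).

Every update starts in $\mathcal B(16)$, so all these path points lie in $\mathcal B(32)$. Lemma 4 with $T=2^{2\Lambda+1}$ now bounds the number of updates.

Suppose that the procedure stops in step 3. Then

$$\|F(w(t))\|=\|\nabla\phi(w(t))\|/t\le\mu.$$

By Lemma 1(b), $w(t)$ has accuracy $\epsilon/2$. By Lemma 1(c) and step 1, passing to the computed point loses at most $\epsilon/2$.

Suppose that it stops in step 2, and put $u=w(t)/d$. Monotonicity of $F$ gives $\nabla\phi(w(t))^T(w^*-w(t))\ge0$, that is,

$$\sum_{i=1}^N\frac{y_i}{u_i}+\sum_{i=1}^Nu_i\le\sum_{i=1}^Ny_i+N\le2N\max_{0\le i\le N}y_i.$$

If the returned index is $k\ge1$, then $u_k\le1/(8N)$. If it is $0$, then some $u_i\ge8N$. In both cases (11) follows. □

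## 4. The search for the right scale

Let $a_i^*$ be an integer nearest to $\log_2w_i^*$, and put $a_0^*=0$. There are $(2L+1)^N$ possibilities for $a^*$. Suppose that the procedure is run with $d_i=2^{q_i}$, where $q\in\mathbb Z^{N+1}$ and $q_0=0$. If it returns $k$, then (11) implies

$$a_k^*-q_k<\max_i(a_i^*-q_i). \tag{12}$$

We choose $q$ so that every possible answer excludes many candidates. The next lemma is a discrete form of the balanced partitions in [1].

**Lemma 6.** *Let $\mathcal A\subset\{0\}\times\{-L,\dots,L\}^N$ be nonempty. There is $q\in\{0\}\times\{-L,\dots,L\}^N$ such that, for each $k$, at least $|\mathcal A|/(N+1)$ vectors $a\in\mathcal A$ satisfy $a_k-q_k=\max_i(a_i-q_i)$.*

**Proof.** On $\mathbb Z^{N+1}$ consider

$$\Theta(q)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\max_i(a_i-q_i)+\frac1{N+1}\sum_iq_i.$$

This function is bounded below, and its values are integer multiples of $1/((N+1)|\mathcal A|)$. So it has a minimizer $q$. Adding a constant to all coordinates leaves $\Theta$ unchanged, so we may take $q_0=0$.

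Let $\pi_k$ be the fraction of $\mathcal A$ for which $k$ attains the maximum. Lowering $q_k$ by one changes $\Theta$ by $\pi_k-1/(N+1)$. Hence $\pi_k\ge1/(N+1)$. Finally, $\pi_k>0$ forces $q_k\le L$, and $\pi_0>0$ forces $q_k\ge-L$. □

**Proof of Theorem 1.** Start with the set $\mathcal A$ of all candidates. Choose $q$ by Lemma 6 and run the procedure with $d_i=2^{q_i}$. If it returns a point, stop. If it returns $k$, delete from $\mathcal A$ every $a$ for which $k$ maximizes $a_i-q_i$, and repeat.

By (12), $a^*$ is never deleted. Each unsuccessful run multiplies $|\mathcal A|$ by at most $1-1/(N+1)$. There are therefore at most

$$1+N(N+1)\ln(2L+1)=O(N^2\ell)$$

runs. Lemma 5 completes the proof. □

The numbers $2^{q_i}$ and the grid values are obtained by repeated squaring, with $O(\ell)$ operations each. Thus only the choice of $q$ is not covered by a polynomial bound.

That choice can be made by enumeration in space polynomial in $N$ and $\ell$, since $\mathcal A$ is described by the list of earlier pairs $(q,k)$. A polynomial-time rule that needs only polynomially many runs would make the total arithmetic cost polynomial in $N$, $\beta$ and $\ell$ for the entire class (1).

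## 5. The geometric and $l_p$-programming problems

Condition (1) is preserved by sums, by positive multiples and by adding affine functions. Free variables that enter only linearly can be written as differences of nonnegative variables.

*Dual geometric programming.* The constraints are linear. The objective is a linear function plus terms

$$\sum_{i\in I_k}x_i\ln x_i-\Big(\sum_{i\in I_k}x_i\Big)\ln\Big(\sum_{i\in I_k}x_i\Big).$$

These satisfy (1) with $\beta=3$ [5, Lemma 3].

*Primal geometric programming.* A constraint $\sum_{i\in I_k}\exp(a_i^Ty+c_i)\le1$ is written as

$$a_i^Ty+c_i-\ln u_i\le0\quad(i\in I_k),\qquad\sum_{i\in I_k}u_i\le1.$$

The function $-\ln u$ satisfies (1) with $\beta=2$.

*Primal $l_p$-programming.* As in [5], a term $|a_i^Ty-c_i|^{p_i}$ is replaced by a variable $u_i$ with $\pm(a_i^Ty-c_i)-u_i^{1/p_i}\le0$. Here $\beta=2$ suffices.

*Dual $l_p$-programming.* The reformulation in [5] uses the functions $f(u,z)=-u^\rho z^{1-\rho}$, $0\le\rho\le1$. Direct differentiation gives

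$$\nabla^3f[h,h,h]=\Big((\rho-2)\frac{h_1}u-(\rho+1)\frac{h_2}z\Big)\,h^T\nabla^2f\,h,$$

so $\beta=\sqrt5$ suffices.

Thus Theorem 1 gives the following result.

**Corollary.** *Write a primal or dual geometric program, or a primal or dual $l_p$-program, in the form above. Under Assumption A, an $\epsilon$-feasible and $\epsilon$-optimal point of this formulation can be found in $O(N^3\ell^3+N^8\ell^2)$ Newton steps, where $\ell=\ln(6N\ln(R/\epsilon))$. The bound does not depend on the exponents $p_i$.*

## 6. The extended entropy programming problem

For the problem

$$
(\mathcal{EEP})\qquad\min\Big\{\sum_{i=1}^ng_i(x_i):\ Ax=b,\ x\ge0\Big\},\qquad |g_i'''(x)|\le\beta g_i''(x)/x,
$$

the search of Section 4 can be avoided when $A$ has small subdeterminants. Linear costs are included in the $g_i$.

In this setting Hochbaum and Shanthikumar [7] solve arbitrary separable convex problems with $O(\log(R/\epsilon))$ linear programs. We combine their halving step with the trial-and-error scheme of Végh [16], and implement the trial by Newton's method.

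**Theorem 2.** *Let $A$ be an integer matrix with at most $n$ rows, whose subdeterminants are bounded in absolute value by the positive integer $\chi$. Suppose that all $g_i''>0$, that a positive feasible point exists, and that $(\mathcal{EEP})$ has an optimal solution $x^*$ with $\|x^*\|_\infty\le R$. For $0<\epsilon\le R/3$, a point $x$ with $\|x-x^*\|_\infty\le\epsilon$ can be found with*

$$\operatorname{poly}(n,\chi)\,\big(\ln(\beta+2)+\ln\ln(R/\epsilon)\big)$$

*arithmetic operations, comparisons and evaluations of the $g_i'$ and $g_i''$.*

For network matrices $\chi=1$. So the theorem covers, for example, entropic transportation problems and flows with strictly convex power costs.

We need a standard proximity argument. Let $A_I$ be a column submatrix of $A$, and let $\gamma$ be a closed, strictly convex, separable function on $\mathbb R^I$, possibly taking the value $+\infty$. Call $\xi$ *stationary* for $\gamma$ if $A_I^Ty\in\partial\gamma(\xi)$ for some $y$.

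**Lemma 7.** *If $\xi,\xi'$ are stationary for $\gamma$ and $A_I(\xi-\xi')=Av$, then $\|\xi-\xi'\|_\infty\le\chi\|v\|_1$.*

**Proof.** Write $(\xi-\xi',-v)$ as a sum of kernel vectors of $[A_I,A]$ that have minimal support and agree with it in sign.

Suppose that a nonzero summand has the form $(u,0)$. Then $u$ is orthogonal to the difference of the two subgradients. But strict convexity and the sign condition make this inner product positive. So every nonzero summand has a nonzero second block.

By Cramer's rule, each entry of a summand is at most $\chi$ times any of its nonzero entries in absolute value. Summation gives the claim. □

**Proof of Theorem 2.** In this proof $\|\cdot\|$ is the maximum norm, $g=\sum g_i$ and $K=n\chi$. Because a positive feasible point exists, $x^*$ is stationary for $g$. We maintain $x\ge0$ and $\Delta$ with $\|x-x^*\|\le\Delta$. We start from $x=0$, $\Delta=R$, and stop if $\Delta\le\epsilon$. Three operations are used.

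*Test.* For a given pair $(x,\Delta)$, ask whether there are a feasible point and a stationary point, each within $\Delta$ of $x$. Both questions are linear programs. The second asks for $y$ with

$$g_i'(x_i-\Delta)\le(A^Ty)_i\le g_i'(x_i+\Delta),$$

where the lower bound is omitted if $x_i\le\Delta$. The test succeeds if $\|x-x^*\|\le\Delta$. By Lemma 7, success implies $\|x-x^*\|\le3K\Delta$.

*Halving.* Restrict $g_i$ to $[x_i-\Delta,x_i+\Delta]\cap[0,\infty)$. The point $x^*$ remains stationary. Divide each interval into $8K$ equal cells, of length at most $\eta=\Delta/(4K)$. On each cell replace $g_i'$ by its value at the right endpoint, and solve the resulting linear program.

By linear programming duality, its solution $\tilde x$ lies within $\eta$ of a stationary point of the restricted function. Lemma 7 gives $\|\tilde x-x^*\|\le2K\eta=\Delta/2$. Replace $(x,\Delta)$ by $(\tilde x,\Delta/2)$.

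Mark an index $i$ permanently as soon as $x_i\ge2\Delta$. Let $C=200(\beta+1)K^2$. We repeat halvings until $\lceil\log_2C\rceil$ consecutive ones mark nothing. The set $I$ of marked indices then satisfies

$$x_i^*\ge C\Delta\quad(i\in I),\qquad \zeta:=\|x^*_{I^c}\|\le3\Delta,$$

and we make a jump.

*Jump.* Find $v$ minimizing $\|v_{I^c}\|_2$ subject to $Av=b$. Then $\|(x^*-v)_{I^c}\|_1\le2n\zeta$. Starting from $x_I$, apply Newton's method to

$$\min\Big\{\sum_{i\in I}g_i(\xi_i):\ A_I\xi=A_Iv_I\Big\}.$$

Suppose that an iterate $\xi$ has error $E=\|\xi-x_I^*\|\le12K\Delta$, and let $\gamma$ be the quadratic model at $\xi$. Define $\xi'$ by $\gamma_i'(\xi_i')=g_i'(x_i^*)$. Both $\xi'$ and the next iterate are stationary for $\gamma$.

Between $\xi_i$ and $x_i^*$, the function $\ln g_i''$ varies by at most $2\beta E/(C\Delta)<1$. Hence $\|\xi'-x_I^*\|\le4\beta E^2/(C\Delta)$. Lemma 7 bounds the next error by

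$$\frac{8K\beta}{C\Delta}E^2+2K\zeta\le\max\Big\{\frac{E^2}{12K\Delta},\ 4K\zeta\Big\}.$$

By induction, the error after $k$ steps is at most $\max\{2^{1-2^k}\Delta,\,4K\zeta\}$. After $O(1+\ln\ln(3KR/\epsilon))$ steps, the point $\hat x=(\xi,0)$ therefore satisfies

$$\|\hat x-x^*\|\le\max\{\epsilon/(3K),\ 4K\zeta\}. \tag{13}$$

Test $\hat x$ with radius $\epsilon/(3K)$, and stop with $\hat x$ if the test succeeds. Otherwise note that the test succeeds for every radius at least $12K\Delta$. Bisection on $k$ finds a radius $\Delta'=2^k\epsilon/(3K)$, $k\ge1$, for which the test succeeds while it fails for $\Delta'/2$. By (13), $\Delta'<8K\zeta$.

If $3K\Delta'<\Delta$, replace $(x,\Delta)$ by $(\hat x,3K\Delta')$. In either case we now have $\Delta<24K^2\zeta$. Within $\lceil\log_2(72K^2)\rceil$ further halvings we reach $\Delta\le\zeta/3$, so a new index is marked before the next jump.

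Thus there are at most $n+1$ jumps and $O(n\ln C)$ halvings. Each jump uses $O(1+\ln\ln(3KR/\epsilon))$ tests and linear systems. The radii in the bisection come from a table of repeated squares.

All linear programs have integer constraint matrices of encoding length $\operatorname{poly}(n,\chi)$. Such programs can be solved in $\operatorname{poly}(n,\chi)$ arithmetic operations, whatever their real costs and right-hand sides [14, 15]. □

## 7. Other smoothness conditions

*The scaled Lipschitz condition and the condition of Monteiro and Adler*

It is shown in [5, Section 7] that, for $C^3$ functions, the scaled Lipschitz condition with constant $M$ implies (1) with $\beta=2M$. The condition of Monteiro and Adler with constant $T$ implies (1) with $\beta=T$. Under Assumption A, Theorem 1 therefore applies to both classes.

*A lower bound*

A familiar resisting-oracle argument shows that the doubly logarithmic term cannot be removed.

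**Lemma 8.** *For $n=1$, $\beta=3$ and bounded data, every deterministic method needs $\log_2\ln(1/\epsilon)-O(1)$ evaluations of the objective and its derivatives in the worst case. This holds for accuracy $\epsilon$ in the value and for accuracy $\epsilon$ in the solution.*

**Proof.** Fix a smooth function $\psi$, supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$ and with integral zero. Let $C\ge1$ bound $|\psi'|$ and $|\psi''|$. Start with $g(x)=\frac12(x-2)^2$, $c_0=2$ and $r_0=1$, and put $r_{k+1}=2^{-k-2}r_k^2/C$.

After $k$ evaluations we maintain that $g'(x)=x-c_k$ on $(c_k-r_k,c_k+r_k)$, and that no evaluation was made in this interval. Before answering the next one, add $\pm r_{k+1}\psi((x-c_k)/r_k)$ to $g'$. Earlier answers are unchanged. The new interval has centre $c_k\mp r_{k+1}$ and lies on one side of $c_k$. We choose the sign so that it misses the new evaluation point.

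All resulting functions satisfy $g''\ge\frac12$ and $|g'''|\le\frac12$, with $g'''=0$ outside $(1,3)$. Hence they satisfy (1) with $\beta=3$.

Treat the output after $k$ evaluations as one more evaluation point. Its distance to the minimizer is then at least $r_{k+1}$, and its error in value is at least $r_{k+1}^2/2$. Since $\ln(1/r_k)=O(2^k)$, the claim follows. □

The dependence on $\epsilon$ in Theorem 2 is therefore optimal for deterministic methods. For the whole class (1), the best exponent of $\log\log(1/\epsilon)$ lies between one and three. The main question left open is whether the starting points in Section 4 can be chosen in polynomial time.

## References

[1] F. Aurenhammer, F. Hoffmann and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica* 20 (1998) 61–76.

[2] X. Chen, Y. Li and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

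[3] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming* 153 (2015) 687–713.

[4] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[5] D. den Hertog, F. Jarre, C. Roos and T. Terlaky, "A sufficient condition for self-concordance, with application to some classes of structured convex programming problems," *Mathematical Programming* 69 (1995) 75–88.

[6] F. Glineur, "Improving complexity of structured convex optimization problems using self-concordant barriers," *European Journal of Operational Research* 143 (2002) 291–310.

[7] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

[9] A. Nemirovski, "On self-concordant convex-concave functions," *Optimization Methods and Software* 11 (1999) 303–384.

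[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[11] Y.E. Nesterov and A.S. Nemirovsky, *Interior Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, PA, 1994).

[12] F. Potra and Y. Ye, "A quadratically convergent polynomial algorithm for solving entropy optimization problems," *SIAM Journal on Optimization* 3 (1993) 843–860.

[13] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *Journal of Complexity* 3 (1987) 90–113.

[14] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[15] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[16] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM Journal on Computing* 45 (2016) 1729–1761.

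[17] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions," *Journal of Complexity* 10 (1994) 271–280.
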